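# Limits of Feedback under Unknown State-Dependent Delay Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback is locally robust to a small, unknown dependence of the input delay on the state. We ask how large the region of attraction can be made by any deterministic causal controller. We consider linear plants with a real eigenvalue $a>0$, a nominal delay $D\ge 2/a$ and zero initial input. The perturbation is a function of the state, is at most $1/a$ in magnitude at the origin, and obeys a prescribed gradient bound. We give an explicit upper bound on the radius of attraction of every controller. For scalar plants with exact state measurement, the bound is attained up to an absolute factor by a controller that first sweeps the state slowly over an interval in order to learn the delay. For scalar plants and perturbations that vanish at the origin and have slope at most $L$, the best radius has order $De^{-2aD}/L$, whereas predictor feedback with a fixed gain has radius of order $e^{-2aD}/(aL)$. Two examples make explicit the trade-off between the radius and the value and slope of the perturbation at the origin.

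## 1. Introduction

When a control signal travels through a network or a transport process, its travel time may depend on the state of the plant. This dependence is rarely known accurately. For an unstable plant, the effect of a timing error grows for a full delay period before any correction arrives, and the larger state then produces a larger timing error. It is therefore important to know from which initial conditions feedback can break this cycle.

Predictors compensate known delays that are constant [3] or state-dependent [2]. Their robustness to time-varying delay perturbations is quantified in [4], [5], [6]. Unknown constant delays can be handled by time-varying [7] or adaptive [8] controllers, although linear time-invariant controllers have a bounded delay margin on exponentially unstable plants [9]. Limits valid for all controllers are known for uncertain nonlinearities or parameters in discrete-time [10], [12], [13] and sampled-data [11] systems.

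The closest work is that of Bekiaris-Liberis and Krstic [1]. Their Theorem 1 gives local stability of nominal predictor feedback under unknown time- and state-dependent perturbations. They conclude by observing, from their proof, a trade-off between the region of attraction and the size and rate of the perturbation at the origin. To our knowledge, it has not been determined whether another controller can avoid this trade-off, or what its sharp form is.

We bound the radius of attraction of every deterministic causal controller, for linear plants with a real eigenvalue $a>0$, a nominal delay $D\geq 2/a$, zero initial input and perturbations of magnitude at most $1/a$ at the origin (Section 2). Time-invariant perturbations suffice for the bound, even though they can be learned. As in Xie and Guo [10], we alter the unknown function only where the state has not yet been. The new difficulty is that the controller can reduce its exposure by moving slowly, and can use large or oscillating inputs to act on the delay itself. We handle this by keeping the perturbation convex.

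For scalar plants with exact state measurement, we attain the bound up to an absolute factor (Section 3). The controller probes deliberately, in the spirit of dual control [14]. We then find the order of the radius of fixed-gain predictor feedback for scalar plants, when the perturbation at the origin is at most a small multiple of $e^{-aD}$. Under the same restriction, and in any dimension if $|e^{At}|=O(e^{at})$, no controller improves on the predictor by more than a factor of order $aD$ (Section 4). This factor does occur (Section 5).

*Notation:* $|\cdot|$ is the Euclidean or induced norm, and $\xi_+=\max\{\xi,0\}$. We write $f\asymp g$ if $f/g$ lies between two positive constants. These constants, and the generic constant $C$, are absolute unless stated otherwise.

## 2. A bound on the region of attraction for all causal controllers

We consider the plant
$$\dot X(t)=AX(t)+BU\big(t-D-\delta(X(t))\big),\qquad X(0)=X_0\in\mathbb R^n, \tag{1}$$
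with $U(s)=0$ for $s\le0$.

**Assumption 1.** $A$ has a real eigenvalue $a>0$, with unit left eigenvector $w$, and $aD\ge2$.

**Assumption 2.** The unknown $\delta$ belongs to the class $\mathcal P$ of $C^2$ functions with $\inf\delta>-D$ and
$$|\delta(0)|\le c_0,\qquad |\nabla\delta(X)|\le m(|X|). \tag{2}$$
Here $0\le c_0\le1/a$, and $m$ is continuous, nondecreasing, and positive on $(0,\infty)$.

This is the time-invariant form of the hypothesis $|\delta|+|\delta_t|+|\nabla\delta|\le c_1+\hat\mu(|X|)$ of [1, Theorem 1]. That hypothesis gives (2) with $c_0=c_1$ and $m=c_1+\hat\mu$. Conversely, (2) gives it with $c_1=c_0+m(0)$ and $\hat\mu(r)=(1+r)m(r)-m(0)$.

A *controller* is any deterministic rule that produces a locally Lipschitz input, with $U(0)=0$, such that $U|_{[0,t]}$ depends only on $X|_{[0,t]}$. It may use $A,B,D,c_0,m$, and it need only be defined along the closed-loop solutions under consideration. There is no bound on its gain, rate or memory. Since $D+\inf\delta>0$, the method of steps gives a unique closed-loop solution for all $t\ge0$.

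The *radius* of a controller is the supremum of all $r$ such that $X(t)\to0$ for all $|X_0|\le r$ and all $\delta\in\mathcal P$. Let $r^*$ be the supremum of the radius over all controllers. Define $R,\rho>0$ as the unique solutions of
$$aR\,m(R)=(aD)^2e^{-aD},\qquad a\rho\,\big(c_0+\rho\, m(\rho)\big)=Re^{-aD}. \tag{3}$$
Since $\rho^2m(\rho)\le R^2m(R)/(aD)^2$, we have $\rho\le R$.

**Theorem 1.** *There is an absolute constant $C_1$ such that the following holds under Assumptions 1 and 2. For every controller and every $X_0$ with $|w^TX_0|\ge C_1\rho e^{-aD}$, there is a smooth, convex, nonnegative $\delta\in\mathcal P$ for which the solution of (1) is unbounded. In particular,*
$$r^*\le C_1\rho e^{-aD}.$$

The two scales have a simple meaning when $a=1$. A state of size $\rho$ at the arrival of the first input causes a timing error that grows to size $R$ one delay later. To cover the distance $R$ within one delay, the state must cross unvisited territory at speed about $R/D$. This causes a new error, which grows to $e^Dm(R)(R/D)^2$. The first equation in (3) says that the new error equals the old one.

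In all proofs we rescale time so that $a=1$. This replaces $D,c_0,m$ by $aD,ac_0,am$. We put $\ell=m(R)$.

Let $x=w^TX$ and $u=w^TBU$, with the sign of $w$ chosen so that $x_0=x(0)>0$. Let $\mathcal V$ be the set of smooth convex functions $d:\mathbb R\to[0,\infty)$ with $d(0)\le c_0$ and $|d'(\xi)|\le m(|\xi|)$. For $d\in\mathcal V$, the perturbation $\delta(X)=d(w^TX)$ belongs to $\mathcal P$, and
$$\dot x(t)=x(t)+u(\phi(t)),\qquad \phi(t)=t-D-d(x(t)). \tag{4}$$
Fix a controller and $X_0$. Lemmas 1–5 are stated under the hypothesis

> **(H)** For every $d\in\mathcal V$, the closed-loop signal $x$ is bounded.

We first show that the feasibility condition $\dot\phi>0$ of [1], [2] is necessary when the perturbation is convex.

**Lemma 1.** *For every $d\in\mathcal V$ and $t\geq 0$, we have $\dot\phi(t)>0$.*

*Proof.* Suppose that $d'(x(t_0))\dot x(t_0)\ge1$. By symmetry, assume $d'(x(t_0))>0$. For $t\ge t_0$, define $\underline x(t)\ge x(t_0)$ by $d(\underline x(t))=d(x(t_0))+t-t_0$. Convexity gives
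$$\dot{\underline x}=\frac1{d'(\underline x)}\le\frac1{d'(x(t_0))}\le x(t_0)+u(\phi(t_0))\le \underline x+u\big(t-D-d(\underline x)\big).$$
With the realized input $u$ fixed, (4) is a locally Lipschitz scalar ODE, and $\underline x$ is a subsolution. Hence $x\ge\underline x\to\infty$, contrary to (H). ∎

As in [2], we may now use the sending time $s=\phi(t)$ as the independent variable. For $s\ge\phi(0)$, put $\sigma=\phi^{-1}$ and $y(s)=x(\sigma(s))$. Then
$$\sigma(s)=s+D+d(y(s)),\qquad y'=F\big(d'(y),\,y+u\big),\qquad F(g,v)=\frac{v}{1-gv}, \tag{5}$$
with $gv<1$ along the solution. When $gv\ge1$, we set $F(g,v)=\operatorname{sgn}(v)\cdot\infty$. The extended function $F$ is nondecreasing in each argument.

**Lemma 2.** *Let $d,\tilde d\in\mathcal V$, with trajectories $y,\tilde y$, and let $\gamma=\tilde d'-d'\ge0$. Suppose that the two inputs agree on $[s_0,s_2]$ and that $\tilde y(s_0)=y(s_0)$. Then $\Delta=\tilde y-y$ satisfies, on this interval,*
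$$\Delta\ge0,\qquad \gamma(y)y'<1,\qquad \Delta'\ge\gamma(y)\,(y')_+^2. \tag{6}$$
*Moreover, if $s_1\in[s_0,s_2]$ and $0\le h\le\Delta(s_1)$, then*
$$\Delta(s_2)\ge h\exp\Big(s_2-s_1-2\max_{[y(s_1),\,y(s_1)+h]}d\Big). \tag{7}$$

*Proof.* See Appendix A.

Let $T_d(M)=\inf\{s:|y(s)|\ge M\}$. We call $d\in\mathcal V$ **$(M,N)$-fast** if $M>|x_0|$, $T_d(2M)<\infty$, and the set
$$\{s\le T_d(2M):\ |y(s)|\ge M\}$$
can be covered by at most $N$ closed intervals of length one. The next lemma turns one fast crossing into another at twice the level.

**Lemma 3.** *Let $d$ be $(M,N)$-fast with $|d'|\le\beta$, and let $\eta>0$ satisfy $\beta+\eta\le m(M)$. Then $\eta M<4N$. If in addition*
$$\min\Big\{1,\frac{\eta M}{16N^2}\Big\}\,e^{D-3-6\beta M}\ge8, \tag{8}$$
*then there is a $(2M,D+1)$-fast $\bar d\in\mathcal V$ such that $\bar d=d$ on $[-M,M]$, $|\bar d'|\le\beta+\eta$, and $T_{\bar d}(4M)\le T_d(2M)+D$.*

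*Proof.* See Appendix B.

Put $\Gamma=32e^{60}$ and $M_*=\min\{\Gamma R,\,32D/\ell\}$. By (3), $M_*\ge R$.

**Lemma 4.** *If $M\ge M_*$, no $d\in\mathcal V$ with $|d'|\le\ell/800$ is $(M,4D)$-fast.*

*Proof.* See Appendix C.

**Lemma 5.** *Let $p>0$, $x_0\ge3pe^{-D}$, $0\le b\le c_0$ and $0<\beta\le m(p)$. There is $d\in\mathcal V$, identically $0$ or identically $b$ on $[-p,p]$, with $|d'|\le\beta$ and*
$$|y(D)|\ge\tfrac12e^{2D}x_0\,(b+\beta p).$$

*Proof.* Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,p]$ and to $\beta$ on $[2p,\infty)$. Compare $d=0$ with $\tilde d(\xi)=b+\int_{-\infty}^\xi\gamma$. In both cases $X(t)=e^{At}X_0$ on $[0,D]$, so the inputs agree on $[0,D]$. We have $y(0)=e^Dx_0\ge3p$ and
$$\tilde y(0)=y(0)e^{\tilde d(\tilde y(0))}\ge y(0)(1+b+\beta p).$$
Since $F(g,v)\ge v$ for $g\ge0$, we have $(\tilde y-y)'\ge\tilde y-y$ on $[0,D]$. Thus $\tilde y(D)-y(D)\ge e^{2D}x_0(b+\beta p)$, and one of the two perturbations has the required property. ∎

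*Proof of Theorem 1:* Take $C_1=3200\Gamma$ and suppose that (H) holds. If $x_0\ge M_*$, then $d=0$ is $(2x_0,1)$-fast, because $x(t)=e^tx_0$ on $[0,D]$. This contradicts Lemma 4.

If $x_0<M_*$, apply Lemma 5 with $p=\rho$, $b=c_0$ and $\beta=m(\rho)/800\le\ell/800$. By (3),
$$|y(D)|\ge C_1R/1600\ge2M_*.$$
Also $d(x_0)\le1+\ell M_*/800\le1+D/25$, so $[\phi(0),D]$ has length at most $3D$. Hence $d$ is $(M_*,4D)$-fast, again contradicting Lemma 4. ∎

## 3. Attaining the bound for scalar plants

**Theorem 2.** *There is an absolute constant $\kappa_1>0$ such that the following holds. Let (1) be scalar, with $A=a$ and $B\ne0$, and let Assumptions 1 and 2 hold. There exist a controller and a number $\Theta$ such that, for all $\delta\in\mathcal P$, all $|X_0|\le\kappa_1\rho e^{-aD}$ and all $t\geq0$,*
$$|X(t)|+|U(t)|\le\Theta|X_0|e^{-2at/3},\qquad \Big|\frac{d}{dt}\delta(X(t))\Big|\le\frac12.$$
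*Consequently, $r^*\asymp\rho e^{-aD}$.*

We take $a=B=1$, write $x,u$ for $X,U$, and put $\phi(t)=t-D-\delta(x(t))$. Since $\ell R=D^2e^{-D}<1$, we have $|\delta|<2$ on $[-R,R]$.

Let $\varepsilon>0$ be a small absolute constant and let $\kappa_1=\varepsilon^2$. If $x_0=0$, use $u=0$. Otherwise put
$$x_1=e^Dx_0,\qquad S=\frac{R|x_1|}{\varepsilon\rho},\qquad H=D+2,\qquad s_*=H+\frac D2.$$
Then
$$|x_1|\le\varepsilon S,\qquad S\le\varepsilon R,\qquad \ell S\le\varepsilon D^2e^{-D}\le\varepsilon. \tag{9}$$

The free motion $e^tx_0$ stays in $[-\rho/2,\rho/2]$ for $t\le H$. Along it $|\dot\phi-1|\le1/2$, and $\phi$ reaches zero before time $H$. The state at that moment satisfies $y_0=x_1e^{\delta(y_0)}$, so
$$|y_0-x_1|\le e^2|x_1|\big(c_0+\rho m(\rho)\big)=e^2\varepsilon Se^{-D}. \tag{10}$$
From then on we use (5) in the form
$$y'=y+u+\omega,\qquad \omega=\frac{\delta'(y)v^2}{1-\delta'(y)v},\qquad v=y+u,\qquad y(0)=y_0. \tag{11}$$

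Choose a $C^1$, piecewise polynomial reference $z$ on $[0,\infty)$ with these properties:

- $z(0)=z'(0)=x_1$, and $z=0$ on $[D/2,\infty)$.
- $z$ takes both values $\pm2S$ and is not constant on any subinterval of $[0,D/2]$.
- $|z|\le3S$, $|z'|\le CS$, and $\int_I (z')^2\le CS^2/D^2$ for every unit interval $I$.

To obtain it, take the broken line through $(0,x_1)$, $(D/6,5S/2)$, $(D/3,-5S/2)$ and $(D/2,0)$. Then round the corners and adjust the end slopes on sufficiently short intervals.

The input has three stages:
$$u(s)=\begin{cases}
z'(s)-z(s), & 0\le s\le H,\\[2pt]
-2\min\{1,s-H\}\,\hat y(s), & H\le s\le s_*,\\[2pt]
-2y(s)+\big(u(s_*)+2y(s_*)\big)(s_*+1-s)_+, & s\ge s_*,
\end{cases} \tag{12}$$
where
$$\hat y(s)=e^Hy(s-H)+\int_{s-H}^se^{s-\theta}u(\theta)\,d\theta.$$
The first stage sweeps the state. The second contains the errors caused by the sweep. The third uses exact prediction on the interval that has been learned.

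**Lemma 6.** *If $\varepsilon$ is small enough, the solution of (11), (12) exists for all $s\ge0$ and satisfies*
$$|y|\le R,\qquad \ell|v|\le\tfrac12,\qquad |y|+|u|\le CS\min\{1,e^{-2(s-s_*)/3}\}.$$
*Moreover, $y([0,D/2])\supset[-S,S]$, and $|y(s)|\le S$ for $s\ge D/2$.*

*Proof.* See Appendix D.

*Proof of Theorem 2:* The input (12) is locally Lipschitz and $u(0)=0$. By Lemma 6, the function $\sigma(s)=s+D+\delta(y(s))$ satisfies
$$\sigma'=\frac1{1-\delta'(y)v}\in[2/3,2],\qquad \sigma(s)<s+H.$$
Hence $y\circ\sigma^{-1}$, preceded by the free motion, is the solution of (1) for this input. The two estimates follow from Lemma 6, because $S/|x_0|$ does not depend on $x_0$ or $\delta$.

It remains to show that (12) can be generated causally without knowing $\delta$. The first stage uses only $x_0$.

Let $V(s)$ be the total variation of $u$ on $(-\infty,s]$. It is zero for $s\le0$. It is known and strictly increasing on $[0,D/2]$, since $z'-z$ is a nonconstant polynomial on each piece there. The controller observes $\dot x-x=u\circ\phi$, whose variation on $[0,t]$ is $V(\phi(t))$. For each $s\in[0,D/2]$, it therefore knows the following by time $s+H$:
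$$\sigma(s),\qquad y(s)=x(\sigma(s)),\qquad \delta(y(s))=\sigma(s)-s-D.$$
This implements the second stage.

At time $s_*$ the controller knows $y_0$ and the restriction of $\delta$ to the interval $y([0,D/2])$. By Lemma 6, this interval contains $y(s)$ for every $s\ge0$. The controller can thus solve (11), (12) itself, which implements the third stage. ∎

## 4. The region of attraction of nominal predictor feedback

Let $A+BK$ be Hurwitz. We consider
$$U(t)=\chi(at)K\hat P(t),\qquad \hat P(t)=e^{AD}X(t)+\int_{t-D}^te^{A(t-\theta)}BU(\theta)\,d\theta, \tag{13}$$
where $\chi$ is a fixed smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The smooth switch-on makes the law compatible with zero initial input. It is one of the time-varying laws admitted in [1].

Let $r_{\rm P}$ be the radius of (13), and define $\rho_0>0$ by
$$a\rho_0\,m(\rho_0)=e^{-aD}.$$
Monotonicity of $m$ gives $\rho_0\le R\le(aD)^2\rho_0$. By (3), $\rho^2m(\rho)\le(aD)^2\rho_0^2m(\rho_0)$, and hence
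$$\rho\le aD\,\rho_0. \tag{14}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\sup_{t\ge0}e^{-at}|e^{At}|<\infty$. There is $\kappa_2>0$, depending only on $A,B,K,\chi$, such that $c_0\le\kappa_2e^{-aD}$ implies*
$$r_{\rm P}\ge\kappa_2\rho_0e^{-aD},\qquad r^*\le (C_1/\kappa_2)\,aD\,r_{\rm P}.$$

*(b) If the plant is scalar, then $r_{\rm P}\le C_2\rho_0e^{-aD}$, where $C_2$ depends only on $BK/a$.*

The first inequality in (a) is a localized form of the small-gain argument of Karafyllis and Krstic [4]. Part (b) rests on the fact that the predictor enters unvisited territory only in short bursts.

With $a=1$ and $q(t)=U(t-D-\delta(X(t)))-U(t-D)$, differentiation of (13) gives
$$\dot{\hat P}=(A+\chi BK)\hat P+e^{AD}Bq,\qquad \hat P(0)=e^{AD}X_0. \tag{15}$$

**Lemma 7.** *Consider the scalar plant under (13), with $k=-BK>1$, and assume (H). Let $p>0$ and $M>\max\{p,x_0\}$. Let $d\in\mathcal V$ vanish on $[-p,p]$ and be at most $1$ on $[-2M,2M]$. If $T_d(2M)\le jD$ for an integer $j\ge1$, then $d$ is $\big(M,\,C_kj^2\ln(2M/p)\big)$-fast, where $C_k$ depends only on $k$.*

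*Proof.* See Appendix E.

*Proof of Theorem 3:* (a) In this part $C$ may depend on $A,B,K,\chi$. Extend $\hat P$ by $\hat P(s)=e^{A(s+D)}X_0$ for $-D\le s<0$. Variation of constants gives
$$X(t)=\hat P(t-D)+\int_{(t-D)_+}^te^{A(t-\theta)}Bq(\theta)\,d\theta.$$
Choose $\lambda_0>0$ with $|e^{(A+BK)t}|\le Ce^{-\lambda_0t}$. Put $\lambda=\min\{\lambda_0/2,1/D\}$ and $Q(t)=\max_{0\le\theta\le t}e^{\lambda\theta}|q(\theta)|$. With (15) we obtain
$$e^{\lambda t}\big(|\hat P(t)|+|\dot U(t)|+|X(t)|\big)\le Ce^D\big(|X_0|+Q(t)\big). \tag{16}$$

Let $0<c\le1$ and $c_0\le ce^{-D}$. As long as $|X|\le c\rho_0$, we have $|\delta(X)|\le2ce^{-D}\le1$, and therefore
$$|q(t)|\le2ce^{-D}\max_{|s-t+D|\le1}|\dot U(s)|.$$
Since $\lambda(D+1)\le3/2$, (16) gives $Q\le Cc(|X_0|+Q)$. Fix $c$ so small that this implies $Q\le|X_0|$. Then $|X(t)|\le Ce^De^{-\lambda t}|X_0|$.

If $|X_0|\le\kappa_2\rho_0e^{-D}$ with $\kappa_2$ small, the state never reaches $|X|=c\rho_0$, so this estimate holds for all time. The bound on $r^*$ follows from Theorem 1 and (14).

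(b) Choose an absolute $D_1$ such that $\Gamma D^2e^{-D}\le1$ for $D\ge D_1$. For $D\le D_1$, the claim follows from Theorem 1 and (14). Let $D>D_1$, so that $M_*=\Gamma R$ and $\ell M_*\le1$. Put $\ell_0=m(\rho_0)\le\ell$ and
$$M_j=2^j\Lambda\rho_0,\qquad N_j=C_k(j+1)^2\ln(2^{j+1}\Lambda),\qquad \eta_j=\frac{128N_j^2e^{4-D}}{M_j}=\frac{128e^4N_j^2}{2^j\Lambda}\,\ell_0.$$
Fix $\Lambda\ge2$, depending only on $k$, so large that $\sum_{j\ge0}\eta_j\le\ell_0/1600$.

Take $x_0=6400M_0e^{-D}<M_0$. It suffices to show that (H) fails for this $x_0$. If $M_0\ge M_*$, then $x_0\geq C_1\rho e^{-D}$ and the proof of Theorem 1 applies. So assume that $M_0<M_*$ and that (H) holds.

Lemma 5, with $p=\rho_0$, $b=0$ and $\beta=\ell_0/1600$, gives the case $j=0$ of the following statement: there is $d_j\in\mathcal V$, vanishing on $[-\rho_0,\rho_0]$, with
$$|d_j'|\le\beta_j:=\frac{\ell_0}{1600}+\sum_{i<j}\eta_i\le\frac{\ell_0}{800},\qquad T_{d_j}(2M_j)\le(j+1)D.$$
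If $M_j<M_*$, then $6\beta_jM_j\le1$. By Lemma 7, $d_j$ is $(M_j,N_j)$-fast. Condition (8) holds with $\eta=\eta_j$, so Lemma 3 supplies $d_{j+1}$.

At the first index $J$ with $M_J\ge M_*$, the function $d_J$ is $(M_J,D+1)$-fast and has slope at most $\ell/800$. This contradicts Lemma 4. ∎

## 5. Examples

Both examples concern the scalar plant under Assumptions 1 and 2. The constants in the estimates for $r_{\rm P}$ may depend on $a,B,K,\chi$.

### 5.1 Perturbations of bounded slope

Let $m\equiv L$. Then $R=aD^2e^{-aD}/L$ and $\rho(c_0+L\rho)=D^2e^{-2aD}/L$. Hence
$$r^*\asymp\frac{De^{-2aD}}{L}\,\min\Big\{1,\frac{De^{-aD}}{c_0}\Big\},$$
where division by zero gives $\infty$. An unknown offset $\delta(0)$ does not affect the order of the radius until it reaches $De^{-aD}$. Beyond that point the radius is inversely proportional to $c_0$.

When $c_0\le\kappa_2e^{-aD}$, Theorem 3 gives $r_{\rm P}\asymp e^{-2aD}/(aL)$. Thus $r^*/r_{\rm P}\asymp aD$, and the factor in Theorem 3(a) is sharp.

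### 5.2 Perturbations of quadratic growth

Let $m(\xi)=c_1+L\xi$. This is the type of growth in the DC motor example of [1]. From (3),
$$R\asymp\min\Big\{\frac{aD^2e^{-aD}}{c_1},\ D\sqrt{\frac aL}\,e^{-aD/2}\Big\}.$$
With $Z=Re^{-aD}/a$,
$$r^*\asymp e^{-aD}\min\Big\{\frac Z{c_0},\ \Big(\frac Z{c_1}\Big)^{1/2},\ \Big(\frac ZL\Big)^{1/3}\Big\}.$$
This is the sharp form, for this plant, of the trade-off between the radius and the value $c_0$ and slope $c_1$ allowed at the origin. For $c_0=c_1=0$,
$$r_{\rm P}\asymp\frac{e^{-3aD/2}}{\sqrt{aL}},\qquad r^*\asymp(aD)^{1/3}\,\frac{e^{-3aD/2}}{\sqrt{aL}}.$$

## 6. Conclusions

No choice of controller removes the locality of [1, Theorem 1] or the trade-off observed there, even for linear plants and time-invariant perturbations. For scalar plants, (3) determines the best radius up to an absolute factor, and this radius can exceed that of a fixed-gain predictor by a factor of order $aD$.

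We have not optimized the constants. The destabilizing perturbations may grow linearly at infinity, as the hypothesis of [1] allows. The controller of Section 3 relies on exact measurements, and we make no claim about its behavior under noise. The exact order of $r^*$ in higher dimensions remains open, as does the case of plants whose unstable eigenvalues are all nonreal.

## Appendices

### A. Proof of Lemma 2

Put $G(s,\xi)=F(d'(\xi),\xi+u(s))$, and define $\tilde G$ from $\tilde d$ in the same way. By convexity, both are nondecreasing in $\xi$, and $G\le\tilde G$. Each is smooth in $\xi$ on the open set where it is finite.

Since $\tilde y'\ge G(s,\tilde y)$, scalar comparison near the graph of $y$ gives $\tilde y\ge y$. Thus
$$y'=G(s,y)\le\tilde G(s,y)\le\tilde G(s,\tilde y)=\tilde y',$$
so $\tilde G(s,y)$ is finite. With $v=y+u$, we have
$$0<1-\tilde d'(y)v=\big(1-d'(y)v\big)\big(1-\gamma(y)y'\big).$$
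Hence $\gamma(y)y'<1$ and
$$\Delta'\ge\tilde G(s,y)-y'=\frac{\gamma(y)(y')^2}{1-\gamma(y)y'}\ge\gamma(y)(y')_+^2.$$
This proves (6).

By monotonicity, $G$ is finite on the compact strip between the two graphs. For $\xi\in[y(s_1),y(s_1)+h]$, let $Y(s;\xi)$ solve $Y'=G(s,Y)$ with $Y(s_1;\xi)=\xi$. By comparison, it stays in the strip up to $s_2$. Put
$$\nu=\frac1{1-d'(Y)(Y+u)}=1+d'(Y)Y'.$$
Then
$$\partial_\xi G(s,Y)=\nu^2+d''(Y)(Y')^2\ge2\nu-1=1+2d'(Y)Y'.$$
The variational equation and $d\ge0$ give $\partial_\xi Y(s_2;\xi)\ge e^{s_2-s_1-2d(\xi)}$. Integration over $\xi$ yields (7). ∎

### B. Proof of Lemma 3

By symmetry, assume that $y(T_d(2M))=2M$. For $\xi\in[M,2M]$, let $\tau(\xi)$ be the first $s$ at which $y(s)=\xi$. The map $\tau$ is increasing, and its range is covered by at most $N$ unit intervals. The preimage of one of them is an interval of length at least $M/N$. So there is $[p,p+\mu]\subset[M,2M]$, with $\mu=M/(2N)$, such that
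$$s_0:=\tau(p)<s_1:=\tau(p+\mu)\le s_0+1.$$

Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,p]$ and to $\eta$ on $[p+\mu/2,\infty)$. Put $\tilde d(\xi)=d(\xi)+\int_{-\infty}^\xi\gamma$. Since $\beta+\eta\le m(M)$, we have $\tilde d\in\mathcal V$.

The two closed loops coincide until $x$ first reaches $p$. This happens at time $\sigma(s_0)\ge s_0+D$. By causality, the inputs agree up to $s_2:=s_0+D$, so Lemma 2 applies. From (6),
$$\frac{\eta\mu}2\le\int_p^{p+\mu}\gamma=\int_{s_0}^{s_1}\gamma(y)y'\,ds<1,$$
which is $\eta M<4N$. From (6) and the Cauchy–Schwarz inequality,
$$\Delta(s_1)\ge\Big(\int_{s_0}^{s_1}\sqrt{\gamma(y)}\,(y')_+\,ds\Big)^2\ge\Big(\int_p^{p+\mu}\sqrt\gamma\Big)^2\ge\frac{\eta M^2}{16N^2}.$$

Take $h=M\min\{1,\eta M/(16N^2)\}$ in (7). We have $s_2-s_1\ge D-1$, and $d\le1+3\beta M$ on $[0,3M]$. Under (8), this gives $\Delta(s_2)\ge8M$.

One of the two trajectories therefore has magnitude at least $4M$ at $s_0+D$. Both have magnitude less than $2M$ up to $s_0$, since $s_0<T_d(2M)$. The corresponding perturbation is the required $\bar d$. ∎

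### C. Proof of Lemma 4

Suppose that such a $d$ exists. Put $M_j=2^jM$ and $\zeta_j=\ell M_j$, and let $J$ be the first index with $\zeta_J\ge32D$. Note that $m(M_j)\ge\ell$.

We claim that some $(M_J,4D)$-fast function has slope at most $\ell/400$. This is immediate if $J=0$. If $J>0$, then $M\ge\Gamma R$, so
$$\Gamma D^2e^{-D}\le\zeta_0<32D.$$
This forces $D>60$. For $j<J$, put
$$\eta_j=2048D^2e^{3-D+\zeta_j/64}/M_j.$$
Splitting the sum according to whether $\zeta_j\le1$, we obtain
$$\frac1\ell\sum_{j<J}\eta_j\le2048D^2e^{3-D}\Big(\frac{2e}{\zeta_0}+2e^{D/2}\Big)\le\frac{4096e^4}\Gamma+4096e^3D^2e^{-D/2}<\frac1{800}.$$
For $\beta\le\ell/400$ and $j<J$, we have $6\beta M_j\le\zeta_j/64<D/2$. Hence (8) holds at level $M_j$ with $N=4D$ and $\eta=\eta_j$. Applying Lemma 3 successively for $j=0,\dots,J-1$ proves the claim.

Now apply the first assertion of Lemma 3 at level $M_J$, with $\eta=\ell/2$. It gives $\zeta_J<32D$, a contradiction. ∎

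### D. Proof of Lemma 6

Here $C$ does not depend on $\varepsilon$. Whenever $|y|\le R$ and $\ell|v|\le1/2$, we have $|\omega|\le2\ell v^2$. By (9), both conditions follow from a bound $|y|+|v|\le CS$ if $\varepsilon$ is small.

*First stage.* Put $\tilde y=y-z$, so that $\tilde y'=\tilde y+\omega$ and $v=\tilde y+z'$. By (10), the bound $|\tilde y(s)|\le Se^{s-H}$ holds strictly at $s=0$. As long as it holds and $s\le H$,
$$|\omega(s)|\le4\ell\big(z'(s)^2+S^2e^{2(s-H)}\big). \tag{17}$$
Using (9) and (10),
$$e^{-s}|\tilde y(s)|\le|y_0-x_1|+C\ell S^2\big(D^{-2}+e^{-H}\big)\le C\varepsilon Se^{-H}.$$
For small $\varepsilon$ this strictly improves the assumed bound, which therefore holds on all of $[0,H]$. It follows that $y([0,D/2])\supset[-S,S]$ and that $|y|\le C\varepsilon S$ on $[D/2,H]$. By (17), we also have
$$\int_{I\cap[0,D/2]}|\omega|\le C\varepsilon Se^{-D}\quad\text{for every unit interval } I. \tag{18}$$

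*Second stage.* Since $z(H)=0$, we have $\hat y(H)=e^H(y_0-x_1)$. Differentiation gives
$$\hat y'=\big(1-2\min\{1,s-H\}\big)\hat y+e^H\omega(s-H).$$
The coefficient of $\hat y$ is at most $1$, and it equals $-1$ for $s\ge H+1$. Hence (10) and (18) give $|\hat y|+|u|\le C\varepsilon S$ on $[H,s_*]$.

As long as $|y|\le S$ in this stage, we have $|v|\le2S$ and $|\omega|\le8\ell S^2$. Together with (17) and $s-H\le D/2$, this yields
$$|y(s)-\hat y(s)|=\Big|\int_{s-H}^se^{s-\theta}\omega(\theta)\,d\theta\Big|\le C\ell S^2\big(e^HD^{-2}+e^{D/2}\big)\le C\varepsilon S.$$
For small $\varepsilon$ the assumed bound is again strictly improved. Thus $|y|\le C\varepsilon S$ on $[H,s_*]$.

*Third stage.* Here $v=-y+f$, where $|f|\le C\varepsilon S$ and $f=0$ for $s\ge s_*+1$. As long as $|y|\le S$, we have $y'=\nu\,(f-y)$ with $\nu=1/(1-\delta'(y)v)\in[2/3,2]$. Hence $|y|\le C\varepsilon S$ for all $s\ge s_*$. After $s_*+1$, both $y$ and $u=-2y$ decay at rate at least $2/3$. ∎
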